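# The Delayed Impact of Equal Opportunity Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Dean, Rolf, Simchowitz and Hardt (2018) determined when a fairness constraint on a lender raises or lowers a group's mean credit score over one epoch. We show that, for equal opportunity, no such characterization exists once their model is run repeatedly. There is one fixed instance of their credit model in which it is undecidable, given the initial score distribution, whether equal opportunity ever harms the protected group.

If a fraction $\eta$ of the population is replaced in each epoch, the long-run outcome cannot even be approximated. No algorithm can tell whether the group's mean stays above the mean of its newcomers forever, or falls permanently to at most an $\eta+\varepsilon$ fraction of it. No policy can push this fraction below $\eta$. On the same instances, demographic parity and unconstrained lending never lower the mean.

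## 1 Introduction

A lender that adopts a fairness constraint applies it many times, each time to a population shaped by its earlier decisions. Liu et al. (2018) analyzed one step of this process. In their credit model, repayment raises a borrower's score by a fixed amount and default lowers it by a fixed amount. The bank maximizes profit, either freely or subject to one of two constraints. Demographic parity equalizes the selection rates of two groups, and equal opportunity (Hardt et al., 2016) equalizes their true positive rates.

Liu et al. give explicit inequalities that determine when each rule helps or harms the protected group. They conclude that anticipating the effect of a constraint requires a model of outcomes, and they remark that their own model can be iterated.

Can their characterization be extended to many epochs? If the outcome model is known exactly, can a regulator at least compute a useful bound on eventual harm? For equal opportunity, the answer to both questions is no.

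### 1.1 Contributions

1. We construct a fixed lending model in which it is undecidable whether equal opportunity ever causes active harm (Theorem 3.1). No finite set of polynomial inequalities describes the harmful populations, and no computable observation period is long enough to rule out harm (Corollary 3.2).
2. With population turnover, the undecidable alternative is between permanent improvement and nearly the largest possible loss (Theorem 3.3). The trivial lower bound on the long-run mean is therefore the best computable one in the worst case (Corollary 3.4).
3. The same instances separate the two constraints, which the one-epoch theory treats in a common framework. Demographic parity uses a fixed threshold on them and improves the protected group in every epoch.

The constructions exploit the denominator of the true positive rate, which makes the bank's threshold depend on the group's current repayment rate. Refusing the marginal score for one epoch delays some borrowers, and the delay alters the repayment rate in later epochs. We use this feedback to run a counter machine.

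### 1.2 Related work

D'Amour et al. (2020) simulate the credit model over many epochs and observe departures from the one-epoch analysis. Jabbari and Wang (2026) use the same score updates and bound the long-term price of fairness for policies designed to raise scores. Valdrighi et al. (2026) compare fair policies on the populations they induce. Mouzannar et al. (2019), Williams and Kolter (2019) and Zhang et al. (2020) study equilibria when each group is described by one number, and Zhang et al. also report oscillations. In a more general feedback setting, Anagnostides et al. (2026) prove that finding performatively stable points is PPAD-hard. We know of no earlier undecidability result for the model of Liu et al.

Piecewise linear maps can simulate Turing machines (Koiran et al., 1994). The closest result to ours is that of Chazelle (2012), who transfers this simulation to systems that switch between stochastic matrices. Our dynamics form a Markov influence system in the sense of Chazelle (2018). In these earlier reductions, the matrices and switching rules are designed freely. Here the scores move by two fixed jumps, and the switching comes from the bank's optimization. One monotone repayment curve determines both the transition probabilities and the switching statistic.

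We borrow several standard devices: counter machines (Minsky, 1967), their representation as walks driven by a pattern of zeros (Gamarnik, 2002), the encoding of counters as powers, and sets with distinct differences.

### 1.3 Discussion

Our results are worst-case statements. The instances are finely tuned, the default penalty is much larger than the repayment gain, and the advantaged group has perfect scores. Populations are distributions, as in Liu et al., and the construction uses arbitrarily small masses. In Theorem 3.1 the harm can be exponentially small in the time at which it occurs. Theorem 3.3 makes it large, at the cost of adding turnover to the original model. We make no claim about typical credit data.

## 2 Problem Setting

We use the credit model of Liu et al. (2018, Example 2.1), with scores $\{0,\dots,C\}$. A selected individual with score $x$ repays with probability $\rho(x)$. Repayment changes the score by $c_+>0$ and default by $c_-<0$, with clipping at the ends of the range. Rejected individuals keep their scores. We write $\Delta(x)$ for the expected score change from a loan. The bank's expected utility from that loan is
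$$u(x)=u_+\rho(x)+u_-(1-\rho(x)),\qquad u_-<0<u_+ .$$
The protected group $\mathsf A$ and the other group $\mathsf B$ have population shares $g_{\mathsf A}$ and $g_{\mathsf B}$.

We call a model *admissible* if its parameters are rational, $\rho$ is nondecreasing, and $u_-/u_+<c_-/c_+$. The last condition is Assumption 1 of Liu et al. in its affine form.

In all our models, $\rho>0$, $\rho(C)=1$, and every member of $\mathsf B$ has score $C$. Group $\mathsf B$ therefore never changes, and we track only $\mathsf A$.

### 2.1 Outcomes over Many Epochs

Let $\pi_t$ be the distribution of $\mathsf A$ in epoch $t\ge1$. Let $\mu_t=\mu(\pi_t)$ be its mean and $r_t=\langle\rho,\pi_t\rangle$ its *base rate*. If the bank selects score $x$ with probability $\tau_t(x)$, the outcome of the epoch is
$$\Delta\mu_t=\sum_x\pi_t(x)\tau_t(x)\Delta(x).$$
In the terminology of Liu et al., $\Delta\mu_t>0$ is *improvement* and $\Delta\mu_t<0$ is *active harm*.

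After scores are updated, a uniformly chosen fraction $\eta$ of the group is replaced by newcomers from a fixed distribution $\nu$. Thus
$$\mu_{t+1}=(1-\eta)(\mu_t+\Delta\mu_t)+\eta\,\mu(\nu).\tag{1}$$
The case $\eta=0$ is the original model, iterated.

### 2.2 Decision Rules

In each epoch the bank maximizes that epoch's utility over both groups. It does so without constraint (MaxUtil), with equal selection rates (DemParity), or with equal true positive rates (EqOpt). The true positive rate of $\mathsf A$ is $\sum_x\pi_t(x)\tau_t(x)\rho(x)/r_t$.

**Lemma 2.1.** *Let $G=g_{\mathsf B}/g_{\mathsf A}$. In group $\mathsf A$, each rule selects the scores where the following quantity is positive and rejects those where it is negative:*
$$\text{MaxUtil: }u(x),\qquad \text{DemParity: }u(x)+Gu_+,\qquad \text{EqOpt: }u(x)+Gu_+\rho(x)/r_t .$$

*Proof.* If $\mathsf B$ is selected at rate $y$, its true positive rate is also $y$, and it yields utility $g_{\mathsf B}u_+y$. Under either constraint, substitute the value of $y$ that the constraint forces. The objective becomes $g_{\mathsf A}$ times the sum of the displayed quantity weighted by $\pi_t(x)\tau_t(x)$. The MaxUtil case is immediate. ∎

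We apply these rules also at scores of zero mass, which changes nothing. All our results hold however the bank breaks ties.

## 3 Results

Throughout, $\mathcal H\subset\mathbb N$ is the undecidable set of inputs on which a certain fixed counter machine halts.

### 3.1 Harm Is Undecidable

**Theorem 3.1 (Eventual harm).** *There are an admissible model with $\eta=0$ and $g_{\mathsf A}=0.18$, and a computable sequence of rational distributions $\pi^{(q)}$, such that the following hold when $\pi_1=\pi^{(q)}$.*

*(a) If $q\notin\mathcal H$, EqOpt causes improvement in every epoch.*

*(b) If $q\in\mathcal H$, EqOpt causes active harm in some epoch.*

*(c) For every $q$, DemParity causes improvement in every epoch, and MaxUtil never causes active harm.*

The share $0.18$ is the one in the experiments of Liu et al. and plays no special role.

Suppose ties are resolved in favor of lending. By Lemma 2.1, the initial distributions harmed within any fixed number of epochs are then described by finitely many linear inequalities. This fails for an unbounded horizon.

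**Corollary 3.2 (No finite characterization).** *In the model of Theorem 3.1, the set of initial distributions that EqOpt eventually harms is not a finite Boolean combination of polynomial inequalities, even with arbitrary real coefficients. No computable function of $q$ bounds the first epoch of harm for $q\in\mathcal H$.*

### 3.2 The Long-Run Mean Cannot Be Approximated

By (1), every lending policy satisfies $\mu_t\ge\eta\,\mu(\nu)$ for $t\ge2$. This bound counts only the newcomers, whom the bank has not yet affected.

**Theorem 3.3 (Improvement or collapse).** *Fix rational $\eta\in(0,1)$ and $\varepsilon>0$. There are an admissible model with turnover $\eta$ and $\mu(\nu)\ge C/3$, and a computable sequence of rational distributions $\pi^{(q)}$, such that the following hold when $\pi_1=\pi^{(q)}$.*

*(a) If $q\notin\mathcal H$, then under EqOpt, $\Delta\mu_t>0$ and $\mu_t>\mu(\nu)$ for all $t$.*

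*(b) If $q\in\mathcal H$, then under EqOpt, $\Delta\mu_t<0$ and $\mu_t\le(\eta+\varepsilon)\mu(\nu)$ for all sufficiently large $t$.*

*(c) Under DemParity and MaxUtil, the conclusion of (a) holds for every $q$.*

**Corollary 3.4 (The trivial guarantee is optimal).** *In this model, suppose an algorithm maps every rational $\pi_1$ to a valid rational lower bound on $\liminf_t\mu_t$ under EqOpt. Then it outputs at most $(\eta+\varepsilon)\mu(\nu)$ on infinitely many inputs whose true value is at least $\mu(\nu)$.*

Both theorems also hold when the constraint is replaced by a penalty $\Lambda|\mathrm{TPR}_{\mathsf A}-\mathrm{TPR}_{\mathsf B}|$ with $\Lambda>g_{\mathsf B}u_+$. For any policy on $\mathsf A$, the bank then does best by matching the two rates exactly.

## 4 A Lending Model That Computes

### 4.1 A Machine with One Operation

Fix $\kappa\in(0,1/2]$. Our machine has registers $z_1,\dots,z_n\in(0,1]$ and affine rules
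$$R_i(z)=z_i+\sum_{j\ne i}a_{ij}z_j+b_i .$$
In each round $\ell=0,1,\dots$, it visits $i=1,\dots,n$ in order. If $R_i(z)>0$, register $i$ *fires*, meaning that $z_i$ is replaced by $\kappa z_i$.

**Lemma 4.1.** *There is an $n\ge5$ with the following property. For every rational $\kappa\in(0,1/2]$, there are rules with rational coefficients, bounded independently of $\kappa$, and rational initial states $z^{(q)}$, such that:*

- *one entry of $z^{(q)}$ is $\kappa^q$, and the others do not depend on $q$;*
- *register $n$ starts at $1$, and it eventually fires if and only if $q\in\mathcal H$;*
- *no rule evaluates to zero before register $n$ first fires.*

The proof is in Appendix A.

### 4.2 Scores and Repayment Probabilities

Set $N=3^{n+1}$ and
$$c_+=3,\qquad c_-=-3(N-1),\qquad u_+=1,\qquad u_-=-N .$$
For $j\in\{0,1,2\}$, write $(k,j)$ for the score $3(k+N)+j-2$. We call $k$ its *level* and $j$ its *track*. Scores run from $0=(-N,2)$ to $C=(N+1,0)=6N+1$. Apart from clipping, a loan preserves the track and changes the level by $1$ or by $1-N$. In either case the level advances by one modulo $N$.

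Let $\alpha>0$ be a small rational number. Asymptotic notation refers to $\alpha\to0$ with $N$ fixed. Define
$$\theta=\frac{N\alpha}{1+N\alpha},\qquad \delta=\alpha^N,\qquad \kappa=\frac{1-\delta}{2}.$$

The low scores are of three kinds.

- Level $0$ is the *gate*, where $\rho=\theta$.
- The score $(-1,2)$, just below the gate, is the *trap*. There $\rho=\theta'$, for a parameter $\theta'\in[\alpha,\theta)$.
- All lower scores form the *floor*, where $\rho=\alpha$.

On levels $1,\dots,N$, we specify $\rho$ through the probability of climbing from level $1$ to level $k$ without a default. For $1\le k<N$, let
$$e_k=\frac2N\alpha^{k-1},\qquad \tilde e_k=\frac1N\alpha^{k-1}.$$
Also let
$$\gamma=\frac{\theta e_{N-1}}{1-\kappa}\sim4\alpha^{N-1},\qquad e_N=\kappa\gamma,\qquad \tilde e_N=\theta\tilde e_{N-1}.$$
For $1\le k\le N+1$, put
$$s(k)=1-\sum_{i=1}^{k-1}e_i+w(k),\qquad \tilde s(k)=1-\sum_{i=1}^{k-1}\tilde e_i .$$
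The perturbation $w$ will encode the machine's rules. For now we require only that it is rational, of size $O(\gamma)$, and supported on integers $k\equiv1\pmod 3$ in $[4,N-5]$. Finally, set
$$\rho(k,0)=\frac{s(k+1)}{s(k)},\qquad \rho(k,1)=\rho(k,2)=\frac{\tilde s(k+1)}{\tilde s(k)}\qquad(1\le k\le N),$$
except that $\rho=1$ at the two highest scores, $C-1=(N,2)$ and $C$.

Track $0$ carries the computation. Tracks $1$ and $2$ matter only for Theorem 3.3. We say that the gate is *open* when it is selected and *closed* when it is rejected.

**Lemma 4.2.** *Let $G\in[2,N-1]$ be rational. Put $r^*=G\alpha/(1-\alpha)$ and $\psi(r)=Nr/(r+G)$. For small $\alpha$, the model is admissible and the following hold.*

*(a) EqOpt selects a score if its odds $\rho/(1-\rho)$ exceed $\psi(r_t)$, and rejects it if they are smaller. It always selects the positive levels and never selects a score with $\rho=\alpha$. The gate is open if $r_t<r^*$ and closed if $r_t>r^*$.*

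*(b) DemParity selects exactly the positive levels.*

*(c) MaxUtil selects $C-1$. It selects only positive levels, and no score with $\Delta<0$.*

*Proof.* For $1\le k\le N$, the default probabilities at $(k,0)$ and $(k,1)$ are both $\Theta(\alpha^{k-1})$. Their ratio tends to a limit of at least $2$. Also $\rho(1,0)=1-2/N>\theta$. Hence $\rho$ is nondecreasing with values in $(0,1]$. Moreover, $u_-/u_+=-N<c_-/c_+$.

The odds rule in (a) is a rearrangement of Lemma 2.1. Since $\alpha\le r_t\le1$,
$$\frac{\alpha}{1-\alpha}<\frac{N\alpha}{N-1+\alpha}\le\psi(r_t)\le\frac N3<\frac{N-2}{2}.$$
The right end is the odds at $(1,0)$. The odds at the gate are $N\alpha=\psi(r^*)$, and $\psi$ is increasing. This proves (a).

For (b), $u\ge-1-2/N>-G$ on positive levels, and $u=-N+o(1)<-G$ elsewhere.

For (c), $u(C-1)=1$, and $u<0$ on nonpositive levels. Without clipping, $u\ge0$ implies $\Delta>0$. The positive-level scores subject to clipping are $C-2$, $C-1$ and $C$, where $\Delta$ equals $2-o(1)$, $1$ and $0$. ∎

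### 4.3 Packets

In this subsection and the next, there is no turnover, the positive levels are selected, and the floor is rejected.

A *packet of age $k$ and weight $y$*, for $1\le k\le N$, consists of mass $y\,s(k)$ at $(k,0)$. If $k=N$, it also includes mass $y\,e_{N-1}$ at $(0,0)$, which has just defaulted from level $N-1$. Ignore mass that reaches the floor or $C$, since it never moves again. Then packets evolve as follows.

- A packet of age $k<N$ becomes a packet of age $k+1$ with the same weight.
- If the gate is open, a packet of age $N$ returns to age $1$ with weight $(e_N+\theta e_{N-1})y=\gamma y$.
- If the gate is closed, it returns with weight $\kappa\gamma y$ and leaves mass $ye_{N-1}$ waiting at the gate. When the gate opens, this mass becomes a packet of age $1$ and weight $(1-\kappa)\gamma y$.

For a score $x$ on track $0$, let $V(x)$ be the expected final value of $\rho$ if the gate is always open. Put $V=\rho$ on the floor and at $C$. Neither a loan nor a rejection changes the expectation of $V$. Thus $\langle V,\sigma\rangle$ is conserved for any signed measure $\sigma$ on these scores, whatever the gate does. We call $\langle\rho-V,\sigma\rangle$ the *excess* of $\sigma$. Only levels $0,\dots,N$ contribute to it.

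**Lemma 4.3.** *There are rational numbers, independent of $w$,*
$$\chi\sim\frac{(N-3)\gamma}{2N},\qquad h\sim\frac{\gamma}{2N},$$
*such that mass $e_{N-1}$ at $(0,0)$ has excess $h$, and a packet of weight $1$ and age $k$ has excess*
$$f(k)=-\chi+w(k+1)-\alpha w(k)\quad(k<N),\qquad f(N)=-\chi+\delta\gamma .$$

*Proof.* Let $v=V(1,0)$. A borrower at level $1$ reaches $C$ directly with probability $s(N+1)$, returns to level $1$ with probability $\gamma$, and otherwise reaches the floor. Therefore
$$v=s(N+1)+\gamma v+\alpha\bigl(1-s(N+1)-\gamma\bigr).\tag{2}$$
So $v$ is independent of $w$ and tends to $1-2/N$.

Follow a unit mass from level $1$ for $k-1$ epochs. Conservation of $V$ gives
$$f(k)=s(k+1)+\alpha(1-s(k))-v\quad(k<N),$$
$$f(N)=s(N+1)+\theta e_{N-1}+\alpha(1-s(N-1))-v .$$
When $w=0$, we have $f(k+1)-f(k)=\alpha e_k-e_{k+1}=0$ for $k\le N-2$. Call the common value $-\chi$. This proves the formula for $k<N$. Next,
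$$f(N)-f(N-1)=\theta e_{N-1}-e_N=(1-2\kappa)\gamma=\delta\gamma .$$
Substituting (2) yields
$$f(N)=(1-\kappa)\gamma-\gamma v-\alpha(e_{N-1}+e_N-\gamma)
=\gamma\Bigl(\tfrac12-1+\tfrac2N-\tfrac1{2N}+o(1)\Bigr),$$
which gives the estimate for $\chi$. Finally, $V(0,0)=\theta v+(1-\theta)\alpha$ and $(1-\theta)\alpha=\theta/N$. Hence $h=\theta e_{N-1}(1-v-1/N)\sim\gamma/(2N)$. ∎

### 4.4 Running the Machine

Epoch $\ell N+p$, with $1\le p\le N$, is *phase $p$ of round $\ell$*. Register $i$ will be updated in phase $p_i=3^i$.

Fix a rational $m\in(0,N]$. We represent a state $z$ at phase $1$ by:

- a *bias packet* of age $1$ and weight $1$;
- for each $j$, a *leading packet* of age $N+1-p_j$ and weight $mz_j$;
- for each $j$, a *trailing packet* of age $N-p_j$ and weight $m(1-z_j)$.

Round $\ell$ *starts in state $z$* if levels $0,\dots,N$ hold exactly these packets, with all weights multiplied by $\gamma^\ell$.

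Put $p_0=0$. For $1\le i\le n$ and $0\le j\le n$ with $j\ne i$, let $k_{ij}$ be the residue of $p_i-p_j$ modulo $N$. These residues are distinct multiples of $3$ in $[3,N-6]$. Indeed, the positive differences have distinct ternary expansions and are at most $N/3$. We may therefore define
$$w(k_{ij}+1)=\begin{cases}\chi M_i+m\delta\gamma\, b_i,&j=0,\\ \delta\, a_{ij},&1\le j<i,\\ \delta\gamma\, a_{ij},&j>i,\end{cases}
\qquad M_i=1+m\gamma(i-1)+m(n-i+1),$$
with $w=0$ elsewhere. Since $\delta=o(\gamma)$, this choice meets our requirements on $w$. It also gives
$$f(k)=O(\gamma)\ \text{ for all }k,\qquad f(k)=-\chi+o(\gamma)\ \text{ for }k\notin\{p_1,\dots,p_n\}.\tag{3}$$

Take the packets representing $z^{(q)}$. Subtract masses at scores $0$ and $C$ to obtain a signed measure $\sigma_1$ with total mass zero and $\langle V,\sigma_1\rangle=0$. The subtracted masses are nonnegative because $\alpha\le V\le1$. Hence $\|\sigma_1\|_1\le2(1+nN)$ for every $q$. Note that $\sigma_1$ is an affine function of $\kappa^q$.

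Let $\sigma_t$ be the evolution of $\sigma_1$, and put $E_t=\langle\rho,\sigma_t\rangle$. By conservation of $V$, this is the excess of $\sigma_t$. Let $T=\ell N+p_n$, where $\ell$ is the round in which register $n$ first fires. Put $T=\infty$ if it never fires.

**Proposition 4.4.** *Suppose the gate is closed when $E_t>0$ and open when $E_t<0$. For small $\alpha$, uniformly in $q$ and $m$, the following hold.*

*(a) For $t\le T$, we have $E_t\ne0$, and each round starts in the machine's current state. Among these epochs, the gate is closed exactly when $t=\ell N+p_i$ and register $i$ fires in round $\ell$.*

*(b) If $T<\infty$ and $m\le1$, the gate is open for the rest of the round containing $T$. The next round starts in a state with $z_n=\kappa$.*

*(c) If $T<\infty$ and $m=N$, then $E_{T+1}>0$.*

*Proof.* We use induction on the epoch. Suppose round $\ell$ starts in state $z$, and divide all weights and excesses by $\gamma^\ell$.

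The bias packet has age $p$ in phase $p$. The two packets of register $j$ reach age $N$ in phases $p_j$ and $p_j+1$. If the gate is open in both phases, their weights become $\gamma mz_j$ and $\gamma m(1-z_j)$. If it is closed in the first and open in the second, the waiting mass joins the trailing packet. The weights then become $\gamma m\kappa z_j$ and $\gamma m(1-\kappa z_j)$. So a single closure in phase $p_j$ fires register $j$. It remains to check the signs of the excess.

*Phase $p_i$.* No mass is waiting from the previous epoch. Registers $j<i$ have been updated, and their packets carry the factor $\gamma$. The total weight is therefore $M_i$. The bias packet has age $k_{i0}$. The leading packet of register $j\ne i$ has age $k_{ij}$, and that of register $i$ has age $N$. Every trailing packet has age $2$ modulo $3$, where $f=-\chi$.

Let $z$ denote the current register values. By Lemma 4.3, the excess is exactly
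$$-\chi M_i+w(k_{i0}+1)+m\gamma\sum_{1\le j<i}z_jw(k_{ij}+1)+m\delta\gamma z_i+m\sum_{j>i}z_jw(k_{ij}+1)
=m\delta\gamma\,R_i(z).$$
It is nonzero, and it is positive precisely when register $i$ fires.

*Other phases.* By (3), the bias packet contributes $-\chi+o(\gamma)$. Packets that have returned to age $1$ during this round contribute $O(\gamma^2)$. Every remaining packet has age at least $N-p_n>p_n$, so it contributes $-\chi+o(\gamma)$ per unit weight. If no mass is waiting, the excess is negative.

Mass waits only in phase $p_i+1$, after register $i$ fires, and it contributes at most $mh$. If $i<n$, the two packets of register $n$ have not yet returned. The excess is then at most $-\chi-m\chi+mh+o(\gamma)<0$.

If $i=n$, the epoch is $T+1$. Before this firing, $z_n=1$, so the trailing packet has weight zero. The excess is
$$-\chi+mh+o(\gamma)=\frac{\gamma}{2N}\bigl(m-N+3+o(1)\bigr).$$
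This is negative if $m\le1$ and positive if $m=N$.

Outside case (c), the gate is open in phase $N$. The bias packet then returns with weight $\gamma$, and the next round starts in the updated state. All error terms are uniform over $z\in[0,1]^n$ and $m\in(0,N]$. ∎

## 5 Proofs of Main Theorems

### 5.1 The Closed Population

*Proof of Theorem 3.1.* Take $G=41/9$ and $\theta'=\alpha$. Let $\bar\pi$ be the distribution on $\{0,C\}$ with base rate $r^*\in(\alpha,1)$. Choose a rational $\zeta>0$, independent of $q$, so small that
$$\pi^{(q)}=\bar\pi+\zeta\sigma_1$$
is nonnegative. Then $r_t=r^*+\zeta E_t$. By Lemma 4.2, EqOpt operates the gate as in Proposition 4.4. We now choose $m\le1$ so that the outcome reveals $z_n$.

Measure score changes in units of three points. A packet of weight $1$ and age $k<N$ gains
$$W(k)=s(k)-N\bigl(s(k)-s(k+1)\bigr).$$
Thus $W(1)=-1$, while $W(k)=1-2/N+o(1)$ for $2\le k<N$. A packet of age $N$ also gains $1-2/N+o(1)$, whatever the gate does.

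Again divide the weights in round $\ell$ by $\gamma^\ell$. In phases $2,\dots,N$, the bias packet gains $1-2/N+o(1)$. Packets that have not yet returned have nonnegative gains. Returned packets and waiting mass contribute $o(1)$. The outcome is therefore positive in all these phases.

For phase $1$, let $W^\circ$ denote $W$ computed with $w=0$, so that $W=W^\circ+O(\gamma)$. Put
$$\omega_j=W^\circ(N+1-p_j)-W^\circ(N-p_j)=(N-1-N\alpha)\,e_{N-p_j}.$$
Then $\omega_n>0$, $\gamma=o(\omega_n)$, and $\omega_j=o(\omega_n)$ for $j<n$. Define $m$ by
$$\frac1m=\sum_{j=1}^nW^\circ(N-p_j)+\frac34\,\omega_n .$$
This definition does not involve $w$. Its right side tends to $n(1-2/N)>1$, so $m\le1$. The gain in phase $1$ is
$$-1+m\sum_{j=1}^n\bigl(W^\circ(N-p_j)+z_j\omega_j\bigr)+O(\gamma)=m\,\omega_n\Bigl(z_n-\frac34+o(1)\Bigr).$$
It is positive when $z_n=1$ and negative when $z_n=\kappa$. Proposition 4.4(a) and (b) now give parts (a) and (b) of the theorem.

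Under DemParity, the gate is always closed. Apart from mass left at the gate, round $\ell$ starts with the initial packets multiplied by $(\kappa\gamma)^\ell$. The same estimates apply with $z_n=1$, so every epoch brings improvement. The claim for MaxUtil follows from Lemma 4.2(c). ∎

*Proof of Corollary 3.2.* The distributions $\pi^{(q)}$ lie on a line, at parameter values $\kappa^q$. A finite Boolean combination of polynomial inequalities meets a line in finitely many points and intervals. Such a description would make $\mathcal H$ finite or cofinite. A computable bound on the first epoch of harm would let us decide $\mathcal H$ by exact simulation. ∎

### 5.2 The Population with Turnover

We amplify the halting signal in two steps. First, a small stream of newcomers on track $1$ converts two consecutive closures into a drop in the base rate, whose size does not depend on $T$. This drop then makes the bank lend at the trap, where most of the group sits.

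Take $m=N$. We choose $\alpha$ small in terms of $\eta$ and $\varepsilon$. We then choose a small rational $\lambda>0$, then $\theta'\in(\theta-\lambda,\theta)$, and finally $\zeta$.

Let $\nu$ put mass $0.9$ on the trap, $\lambda$ on $C-1$, $\lambda^2$ on $(0,1)$, and the rest on score $0$. Then $\mu(\nu)\ge0.9(3N-3)\ge C/3$.

The *reference policy* selects exactly the nonnegative levels. Let $\bar\pi$ be its stationary distribution with turnover. It is rational, does not depend on $\theta'$, and has positive mass at $0$ and $C$. We regard a population started from $\bar\pi$ as having followed the reference policy in all epochs $t\le0$. In epoch $t$, those who entered in epoch $t_0\le t$ have total mass $\eta(1-\eta)^{t-t_0}$.

Consider the individuals who enter at $(0,1)$. Let $S_t$ be their contribution to the base rate of $\bar\pi$, minus their contribution to the base rate in epoch $t$. Define
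$$D=\bigl(1-\rho(N,1)\bigr)\rho(1,1),\qquad H=\lambda^2\eta(1-\eta)^{N+1}\,\theta\,\tilde s(N)\,D .$$
Note that $0<H\le\lambda^2$.

**Lemma 5.1.** *Start from $\bar\pi$. Always select the positive levels and reject the floor, and treat the gate arbitrarily. Then $S_t\ge0$ for all $t$, and the following hold.*

*(a) Suppose that before epoch $t$ the gate was always open or closed, and was closed only in phases $p_1,\dots,p_n$. Then $S_t\le H/(1-\gamma)$. Moreover, $S_t=0$ unless the gate was closed in an epoch $t-1-kN$ with $k\ge1$.*

*(b) If the gate is closed in epochs $t$ and $t+1$, then $S_{t+N+2}\ge(2-\eta)H$.*

*Proof.* On track $1$, a loan at levels $0,\dots,N-1$ leaves the expectation of $\rho$ unchanged. At level $0$, this is the identity $\theta(1-1/N)+(1-\theta)\alpha=\theta$. At level $k\ge1$, the expected change multiplied by $\tilde s(k)$ is
$$\alpha\tilde e_k-\tilde e_{k+1}=0\quad(k\le N-2),\qquad \theta\tilde e_{N-1}-\tilde e_N=0\quad(k=N-1).$$
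At level $N$, the expected change is $D$. An individual's expected $\rho$ in epoch $t$ is therefore $\theta$ plus $D$ times the expected number of visits to level $N$ before $t$.

Couple each individual's actual and reference paths by giving them the same sequence of loan outcomes. The actual path is then the reference path with delays. So $S_t$ is $D$ times the mass-weighted expected number of visits that occur before $t$ on the reference path but not on the actual path. In particular, $S_t\ge0$.

(a) A reference path visits levels $0$ and $N$ only in epochs congruent modulo $N$ to its entry epoch. An individual delayed in phase $p_i$ meets the gate thereafter only in phase $p_i+1$, when it is open. Each individual is thus delayed at most once.

A visit can therefore be missing only if the reference path is at level $N$ in epoch $t-1$. The delay must then have occurred in an epoch $t-1-kN$ with $k\ge1$. The probability of returning from level $1$ to level $1$ is $2\theta\tilde e_{N-1}<\gamma$. Summing over entry epochs gives
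$$S_t\le D\sum_{k\ge1}\lambda^2\eta(1-\eta)^{kN+1}\,\theta\,\gamma^{k-1}\tilde s(N)\le\frac H{1-\gamma}.$$

(b) Consider those who enter in epoch $t$ or $t+1$ and repay their first $N$ loans, an event of probability $\theta\tilde s(N)$. Their reference paths visit level $N$ before epoch $t+N+2$, and their actual paths do not. They contribute $(1-\eta)H$ and $H$, respectively. ∎

*Proof of Theorem 3.3.* **Choice of parameters.** Take $\alpha$ small enough that $1/(1-\gamma)<2-\eta$ and $\alpha+\theta^2<\theta$. For $\theta'\in[\theta-\lambda,\theta]$, set
$$r^*=\langle\rho,\bar\pi\rangle=0.9\,\theta+0.1\,\alpha+O(\lambda),\qquad G=r^*(1-\alpha)/\alpha .$$
For small $\alpha$ and then small $\lambda$, $G$ is close to $0.9N+0.1$. It therefore lies in $[2,N-1]$.

Define $r^{**}$ by $\psi(r^{**})=\theta'/(1-\theta')$. EqOpt selects the trap when $r_t<r^{**}$ and rejects it when $r_t>r^{**}$. The gap $r^*-r^{**}$ is continuous in $\theta'$ and vanishes at $\theta'=\theta$. Since $\psi$ is concave with $\psi(0)=0$,
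$$\frac{r^{**}}{r^*}\le\frac{\psi(r^{**})}{\psi(r^*)}\le\frac{\theta'}{\theta}.$$
At $\theta'=\theta-\lambda$, the gap is thus at least $r^*\lambda/\theta\ge\lambda/2>2H$. As $H$ does not depend on $\theta'$, we can fix a rational $\theta'$ such that
$$\frac H{1-\gamma}<r^*-r^{**}<(2-\eta)H.\tag{4}$$

Set $\pi^{(q)}=\bar\pi+\zeta\sigma_1$. Choose a rational $\zeta>0$ so small that, for every $q$, this is a distribution and $\zeta\|\sigma_1\|_1$ is less than $\lambda^2$ and less than both margins in (4).

For any given sequence of policies, the dynamics are affine. Hence $\pi_t$ is the evolution of $\bar\pi$ plus $\zeta(1-\eta)^{t-1}\sigma_t$. Under EqOpt, those who enter at $0$ or $C-1$ are treated as under the reference policy. Therefore
$$r_t=r^*-S_t-S'_t+\zeta(1-\eta)^{t-1}E_t,\tag{5}$$
where $S'_t$ is the analogue of $S_t$ for those who enter at the trap. The last term has absolute value at most $\zeta\|\sigma_1\|_1$.

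**The computation is undisturbed.** We claim that for $t\le T+1$, EqOpt rejects the trap and operates the gate as in Proposition 4.4. Assume this holds before epoch $t$. Then $S'_t=0$, and Lemma 5.1(a) applies. By (4) and (5), $r_t>r^{**}$, so the trap is rejected.

If $E_t<0$, then $r_t<r^*$ and the gate opens. If $E_t>0$, then either $t$ has phase $p_i$ for some $i$, or $t=T+1$. The gate has never closed in a phase $p_i-1$, and it never closed in phase $p_n$ before $T$. In both cases Lemma 5.1(a) gives $S_t=0$. Thus $r_t>r^*$ and the gate closes, which proves the claim.

**Parts (a) and (c).** Consider any sequence of policies that selects $C-1$ and rejects the negative levels. This covers the reference policy, DemParity and MaxUtil. It also covers EqOpt when $q\notin\mathcal H$.

The newcomers at $C-1$ gain one point each. The only losses come from those who entered at $(0,1)$ and from $\zeta\sigma_1$. Hence, for small $\lambda$,
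$$\Delta\mu_t\ge\eta\lambda-2\lambda^2C>0 .$$
Applied to the stationary population, this bound and (1) give $\mu(\bar\pi)>\mu(\nu)$. Decrease $\zeta$ if necessary so that $\mu_1>\mu(\nu)$ for every $q$. Then (1) gives $\mu_t>\mu(\nu)$ for all $t$.

**Part (b).** Let $q\in\mathcal H$. By Proposition 4.4(c), the gate closes in epochs $T$ and $T+1$.

A first loan at the trap leads to score $0$ with probability $1-\theta'$, and otherwise to the gate. From the gate, the expectation of $\rho$ at any later time is at most $\theta+\alpha$. So an individual who entered at the trap and has received a loan has expected $\rho$ at most $\alpha+\theta^2$. For small $\lambda$, this is less than $\theta'$. Consequently $S'_t\ge0$ at all times.

Let $t^*=T+N+2$. By Lemma 5.1(b), (4) and (5), we have $r_{t^*}<r^{**}$, whatever happened in the intervening epochs. The trap is therefore selected in epoch $t^*$.

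If the trap is selected in epoch $t-1$, then everyone who entered there before epoch $t$ has received a loan. For small $\lambda$, it follows that
$$S'_t\ge0.9(1-\eta)(\theta'-\alpha-\theta^2)>3\lambda^2 .$$
Since $r^*-r^{**}<2\lambda^2$, equation (5) gives $r_t<r^{**}$ again. Thus the trap is selected in every epoch from $t^*$ on.

For $t>t^*$, apart from the current newcomers at the trap, at most $\theta+3\lambda$ of the group has a nonzero score. Therefore
$$\mu_t\le\eta\,\mu(\nu)+C(\theta+3\lambda),\qquad
\Delta\mu_t\le0.9\,\eta\,\Delta(-1,2)+3(\theta+3\lambda).$$
We have $C\le3\mu(\nu)$ and $\Delta(-1,2)\to-3(N-1)$. For small $\alpha$ and $\lambda$, the first bound is at most $(\eta+\varepsilon)\mu(\nu)$ and the second is negative. ∎

*Proof of Corollary 3.4.* For every $q\in\mathcal H$, the output on $\pi^{(q)}$ is at most $(\eta+\varepsilon)\mu(\nu)$. If it exceeded this value for all but finitely many $q\notin\mathcal H$, then $\mathcal H$ would be decidable. ∎

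## 6 Conclusion and Future Work

The one-epoch analysis of equal opportunity has no general extension to an unbounded horizon, even when the outcome model is known exactly. Any method that always determines the long-run outcome must restrict the model beyond monotone repayment probabilities and the usual assumption on the bank's utility.

Three questions remain open. We do not know whether demographic parity becomes undecidable when both groups evolve. We do not know whether the large gap of Theorem 3.3 is possible without turnover. Finally, our memory relies on a large ratio $|c_-|/c_+$. It would be useful to know whether prediction is decidable for small ratios, such as the value $2$ in the experiments of Liu et al.

## A Proof of Lemma 4.1

A counter machine has finitely many counters with values in $\mathbb N$. Each instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. There is a fixed such machine whose set $\mathcal H$ of halting inputs is undecidable (Minsky, 1967). The input $q$ is placed in the first counter, and the others start at zero.

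Represent a configuration by $y\in\mathbb N^d$, with one coordinate for each counter and one indicator for each instruction. Let $y_d$ indicate halting. A step then has the form $y\mapsto y+\xi(Z)$, where $Z=\{j:y_j=0\}$ and $\xi(Z)\in\{-1,0,1\}^d$. Put $\xi(Z)=0$ for halted configurations and for patterns that represent no configuration.

**Registers.** In order of updating, we use:

1. flags $F_1,\dots,F_d$;
2. a pattern register $P_Z$ for each $Z\subseteq\{1,\dots,d\}$;
3. values $Y_1,\dots,Y_d$;
4. clock registers $K_0,K_1,K_2,K_3$;
5. a halting register $A$.

Write $U=K_0$. A register $X$ has *height* $k$ if $X=\kappa^kU$. For heights $k\in\{0,1\}$, the linear form $[X]=(U-X)/(1-\kappa)$ equals $kU$. Initially $Y_j=\kappa^{y_j}$, $K_3=\kappa$, and all other registers equal $1$.

**Clock.** The rule of $K_i$ is $K_i-\frac32K_{i+1}$ for $i\le2$, and the rule of $K_3$ is $K_3-\frac34K_0$. In successive rounds, the exponents of $\kappa$ in these four registers evolve as
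$$(0,0,0,1)\to(0,0,1,1)\to(0,1,1,1)\to(1,1,1,2).$$
The pattern then repeats, and no clock rule evaluates to zero. Call these three rounds stages 1, 2 and 3.

Define $B_2=[K_2]-[K_1]$ and $B_3=[K_1]$. When the flags, patterns and values are updated, $B_i$ equals $U$ in stage $i$ and $0$ otherwise.

We show that three stages perform one step of the counter machine. Assume that at the start of stage 1, all flags and pattern registers have height $0$, and each $Y_j$ has height $y_j$.

**Flags and patterns.** Each such register $X$ has the rule
$$X-U+\tfrac14(L_X-B_2+B_3),$$
where
$$L_{F_j}=Y_j-\tfrac34U,\qquad
L_{P_Z}=\frac1d\Bigl(\frac U2-\sum_{j\in Z}(U-[F_j])-\sum_{j\notin Z}[F_j]\Bigr).$$
As long as the flags have heights in $\{0,1\}$ and $0<Y_j\le U$, we have $0<|L_X|<U$.

At height $1$, the rule is negative because $X-U\le-U/2$. At height $0$, it has the sign of $L_X$ in stage 1, is negative in stage 2, and is positive in stage 3.

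In stage 1, therefore, $F_j$ fires exactly when $y_j=0$. The only pattern register that then fires is the one indexed by the true zero set $Z^*$. None of these registers changes in stage 2. In stage 3, all of them reach height $1$.

**Values.** The rule of $Y_j$ is
$$Y_j+4\Bigl(\sum_Z\xi_j(Z)[P_Z]+\frac U2-B_2-(2^d+1)B_3\Bigr).$$
The bracket equals $(\xi_j(Z^*)+\frac12)U$ in stage 1 and $(\xi_j(Z^*)-\frac12)U$ in stage 2. It is at most $-U/2$ in stage 3. Since $0<Y_j\le U$, the rule is nonzero and has the sign of the bracket. Thus $Y_j$ fires exactly $\xi_j(Z^*)+1$ times.

When $K_0$ fires in stage 3, the heights of all flags, patterns and values fall by one. Flags and patterns return to height $0$, and $Y_j$ has height $y_j+\xi_j(Z^*)\ge0$. This completes the step.

**Halting.** The rule of $A$ is
$$A-1+\tfrac34U-Y_d-[K_2].$$
It is evaluated after the clock is updated, and $A=1$ until it first fires. At the end of stages 1 and 2, $[K_2]=U$, so the rule is negative. At the end of stage 3, $[K_2]=0$. The rule is then negative if $y_d=0$ and positive if $y_d=1$. Hence $A$ fires if and only if $q\in\mathcal H$.

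Every rule has coefficient $1$ on its own register. All coefficients are rational, and they are bounded because $1/(1-\kappa)\le2$. The number of registers, $n=2d+2^d+5$, does not depend on $\kappa$. ∎
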